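# On the Absence of Spurious Local Minima under Low Rank Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank training methods are often justified by the shape of their loss landscapes. Liu, Du, Wang and Yu (2025) state that a network of width at least $2r$, restricted to parameters of rank $r$, has no projected spurious local minima. Their argument needs the rank bound to hold for the hidden features. We give a short proof of the theorem in this form, with the same width $2r$, for every depth, activation and convex loss. The proof consists of one lemma about linear equations and a convexity argument in the plane. If the rank bound is instead placed on the weights, updates or gradients, the theorem cannot be proved at full strength because it is false. We show this with an explicit ReLU example at every width.

## 1 INTRODUCTION

Training large models is limited by memory, and low-rank methods reduce this cost. LoRA (Hu et al., 2022) trains a low-rank correction to each weight matrix, while GaLore (Zhao et al., 2024) projects each gradient onto a subspace of dimension $r$. Liu et al. (2025) explain the success of GaLore through its optimization landscape. Their Theorem 4.9, which we take as their main theorem, says that width $2r$ is enough to join every low-rank local minimum to a low-rank global minimum without increasing the loss.

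The statement does not specify the low-rank parameter set, and the choice matters. The proof of their Lemma A.11 assumes that a matrix of rank at most $r$ still has rank at most $r$ after the activation is applied. This holds for linear activations, but ReLU sends the rank-one matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the identity. We therefore impose the rank bound after the activation, where that proof uses it.

Our proof rests on the following observation. Once the features of some neurons are prescribed, they can be preserved by equations that are linear in all the weight matrices jointly. Every layer can then move at once along a straight line, and the problem reduces to a convex function of two variables.

The contributions are as follows. First, we prove the theorem for low-rank features without invoking any earlier landscape result (Theorem 4.2). Second, we show that the version for low-rank weights is false, whatever function of $r$ replaces $2r$ (Proposition 4.4), and recover it for linear activations (Corollary 4.3). Finally, we briefly treat the companion claim of Liu et al. on the PL$^*$ condition (Proposition 4.5).

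## 2 BACKGROUND

### 2.1 NEURAL NETWORK

Let $\mathcal M$ be the space of tuples $\Theta=(\Theta^l,\dots,\Theta^0)$ with $\Theta^j\in\mathbb R^{p^{j+1}\times p^j}$, where $l\ge1$, $p^0=d$ and $p^{l+1}=m$. The width is $w=\min\{p^1,\dots,p^l\}$. Given samples $(x_i,y_i)_{i=1}^n$, let $X$ have columns $x_i$. The feature matrices and the output are

$$H_\Theta^0=X,\qquad H_\Theta^{j+1}=f^{j+1}[\Theta^jH_\Theta^j]\quad(0\le j<l),\qquad g_\Theta[X]=\Theta^lH_\Theta^l. \tag{1}$$

Each activation $f^j:\mathbb R\to\mathbb R$ acts entrywise and need not be continuous. The objective is

$$\mathcal L(\Theta)=\sum_{i=1}^n\ell(g_\Theta[x_i],y_i), \tag{2}$$

where $\ell:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is convex in its first argument. We write $M_i$ for row $i$ of a matrix $M$.

A *relabeling* applies, for each hidden layer $j$, one permutation to both the rows of $\Theta^{j-1}$ and the columns of $\Theta^j$. It permutes the rows of $H^j_\Theta$ and preserves the output.

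### 2.2 GALORE

GaLore projects the gradient of each layer onto its $r$ leading left singular vectors. Liu et al. (2025) model this by restricting the parameters to a low-rank set $\overline{\mathcal M}\subset\mathcal M$. We distinguish low-rank weights from low-rank features:

$$\mathcal W_r=\{\Theta:\operatorname{rank}\Theta^j\le r\text{ for }0\le j\le l\},\qquad \mathcal F_r=\{\Theta:\operatorname{rank}H_\Theta^j\le r\text{ for }1\le j\le l\}.$$

Call $\overline{\mathcal M}$ *admissible* if it is closed under relabeling and under multiplying $\Theta^l$ by a number in $[0,1]$. The sets $\mathcal W_r$, $\mathcal F_r$, their intersection and $\mathcal M$ are all admissible.

## 3 RELATED WORK

**Landscapes of wide networks.** Freeing some neurons and using convexity in the last layer is a standard technique (Freeman & Bruna, 2017; Venturi et al., 2018). Nguyen (2019, Lemma 4.3) reroutes one layer through a basis of its features, and Safran & Shamir (2016) use the last layer to make a path monotone. The closest predecessor of our proof is Lederer (2020), whose framework Liu et al. follow. He compresses two networks layer by layer into opposite blocks and runs them side by side. The side-by-side construction is retained here. Venturi et al. also prove that spurious valleys occur at every width for suitable data distributions. Our counterexample is a finite instance of their idea that the signs of the output weights can be trapped.

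**Mode connectivity.** Kuditipudi et al. (2019) connect dropout-stable networks through disjoint subnetworks, using a number of segments that grows with the depth. Nguyen et al. (2021) weaken that hypothesis. For noise-stable ReLU networks, Kuditipudi et al. move all layers together and obtain ten segments with an approximate loss bound. Our Lemma A.1 gives an exact version of this simultaneous move. These works bound the largest loss on a path, whereas we need the loss to be monotone.

**Theory of low-rank adaptation.** Zhao et al. (2024) and He et al. (2024) study the convergence of GaLore. Proposition 4.5 uses the standard fact, which also underlies the noise-free analysis of He et al., that a truncated SVD retains a definite fraction of the norm.

## 4 ANALYSIS

This section states the main theorem, shows why its hypothesis concerns features, and then turns to the PL$^*$ condition. All proofs are in Appendix A.

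### 4.1 LOW-RANK FEATURES LEAVE NO SPURIOUS MINIMA

In the following notion, due to Liu et al. (2025), the endpoints of a path are constrained but the path itself is free.

**Definition 4.1** (Projected spurious local minima). A local minimum $\Theta$ of $\mathcal L$ on $\overline{\mathcal M}$ is *projected spurious* if no continuous path in $\mathcal M$ with nonincreasing loss leads from $\Theta$ to a global minimum of $\mathcal L$ on $\overline{\mathcal M}$.

The definition presupposes a global minimum, and the original proof begins its final step by choosing one. We make this assumption explicit.

**Theorem 4.2** (No projected spurious local minima). *Let $w\ge2r$, let $\overline{\mathcal M}\subset\mathcal F_r$ be admissible, and let $\Gamma$ minimize $\mathcal L$ on $\overline{\mathcal M}$. Then every $\Theta\in\overline{\mathcal M}$ is joined to a relabeling of $\Gamma$ by a continuous path in $\mathcal M$ along which $\mathcal L$ is nonincreasing. In particular, there are no projected spurious local minima.*

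The starting point need not be a local minimum, and $\Gamma$ need not be optimal in all of $\mathcal M$. The theorem applies to low-rank weights whenever they force low-rank features.

**Corollary 4.3.** *Let $\overline{\mathcal M}=\mathcal W_r$, and suppose $\mathcal L$ attains its minimum there. Each of the following conditions excludes projected spurious local minima:*

1. *the activations are linear and $w\ge2r$;*
2. *the activations are polynomials of degree at most $k$ and $w\ge2\binom{r+k}{k}$;*
3. *the activations are arbitrary and $w\ge2n$.*

For large $r$ we have $\mathcal W_r=\mathcal M$. Part 3 therefore also proves the unconstrained case of Lederer's theorem, quoted as Theorem 4.6 by Liu et al., with $2n$ in place of $2m(n+1)^l$.

### 4.2 LOW-RANK WEIGHTS DO NOT SUFFICE

For general activations, no width depending only on $r$ works for $\mathcal W_r$.

**Proposition 4.4.** *Take $l=1$, $d=2$, $m=1$, the ReLU activation and the square loss. For every width $w$ there are $2w+2$ samples for which $\mathcal L$ attains its minimum on $\mathcal M$, but has a local minimum from which no nonincreasing path reaches a global minimum.*

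In this network all weights, updates, gradients and pre-activations have rank at most two. Bounding any of these ranks by $r\ge2$ gives $\overline{\mathcal M}=\mathcal M$. Taking $w\ge2r$ thus refutes Theorem 4.9 of Liu et al. under each of these readings, and likewise their Corollary 5.3 for random projections.

### 4.3 GRADIENT PROJECTION KEEPS THE PL$^*$ REGION

In this subsection the activations are differentiable and $\mathcal L(\Theta)=\frac12\|g_\Theta[X]-Y\|_F^2$, where $Y$ has columns $y_i$. The $\mu$-PL$^*$ condition is $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$. Theorem 4.3 of Liu et al. asserts that GaLore inherits it on the same ball as full-rank training. Let $\widehat\nabla\mathcal L$ be the projected gradient, with the SVD taken at the current point.

**Proposition 4.5.** *Wherever $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ holds, so does $\|\widehat\nabla\mathcal L\|^2\ge\min\{1,r/n\}\,\mu\mathcal L$.*

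The region is thus preserved with no restriction on $n$. The constant is smaller than the asserted $\mu$ when $n>r$, and Appendix A.3 shows that a factor of order $r/n$ is unavoidable.

### 4.4 DISCUSSION

The original argument uses three path relations, two families of block parameters, a permutation lemma, a two-layer compression lemma and a layer-by-layer reduction. It then imports two propositions from Lederer (2020). Here Lemma A.1 accounts for every move that preserves the output. At any depth, the path consists of four straight segments and a curve in one plane. We also never rearrange neurons along the path, since any relabeling of $\Gamma$ is an acceptable endpoint.

The planar step settles a point that the original argument leaves open. A straight interpolation between two outputs may leave $\overline{\mathcal M}$, fall below the constrained optimum and rise again. For example, $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ are best rank-one approximations of $I_2$, but their midpoint is closer to $I_2$. Our path descends to the optimal level and then stays on it.

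## 5 CONCLUSION

Width $2r$ excludes projected spurious local minima when the hidden features have rank at most $r$, and the proof needs only row bases and planar convexity. A rank bound on the weights or gradients does not have this consequence.

**Limitations:** Theorem 4.2 is a corrected form of the published claim. GaLore does not in general keep the features of low rank, so the theorem gives no guarantee for its iterates without that additional hypothesis.

## 6 REPRODUCIBILITY STATEMENT

The assumptions appear in Section 2 and in the statements. Appendix A contains complete proofs, none of which relies on computation.

## A DETAILS OF THE PROOFS

### A.1 PROOFS OF SECTION 4.1

#### A.1.1 PROOF OF THEOREM 4.2

A *selection* $S$ consists of sets $S_j\subset\{1,\dots,p^j\}$, where $S_0$ and $S_{l+1}$ contain all inputs and all outputs. We write $\mathrm{all}$ for the selection of every neuron.

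**Lemma A.1.** *Let $E(\Theta,S)$ be the set of $\Psi\in\mathcal M$ such that, for all $0\le j\le l$ and $i\in S_{j+1}$,*

$$\Psi^j_i\text{ vanishes outside }S_j\qquad\text{and}\qquad\Psi^j_iH^j_\Theta=\Theta^j_iH^j_\Theta.$$

*Then $E(\Theta,S)$ is convex, and all its members have output $g_\Theta[X]$.*

*Proof.* The conditions are linear equations in $\Psi$, so the set is convex. Suppose $H^j_\Psi$ and $H^j_\Theta$ agree in the rows $S_j$, as they do for $j=0$. For $i\in S_{j+1}$, the two conditions give

$$\Psi^j_iH^j_\Psi=\Psi^j_iH^j_\Theta=\Theta^j_iH^j_\Theta.$$

If $j<l$, applying $f^{j+1}$ continues the induction. If $j=l$, this is equality of the outputs. □

We now prove the theorem.

**Step 1: Reduction to a plane.** For each hidden layer $j$, let $S_j$ and $T_j$ index row bases of $H^j_\Theta$ and $H^j_\Gamma$. Since $|S_j|+|T_j|\le2r\le p^j$, we may relabel $\Gamma$ so that $S_j\cap T_j=\emptyset$.

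Expanding in these bases gives matrices $A^j$ and $B^j$, supported on the columns $S_j$ and $T_j$ respectively, with

$$A^jH^j_\Theta=\Theta^jH^j_\Theta,\qquad B^jH^j_\Gamma=\Gamma^jH^j_\Gamma.$$

Put $A^0=\Theta^0$ and $B^0=\Gamma^0$. For $(a,b)\in\mathbb R^2$, define $\Psi(a,b)\in\mathcal M$ by

$$\Psi^l=aA^l+bB^l,\qquad \Psi^j_i=\begin{cases}A^j_i,&i\in S_{j+1},\\ B^j_i,&i\notin S_{j+1},\end{cases}\qquad(0\le j<l).$$

By construction and disjointness,

$$\Theta,A\in E(\Theta,\mathrm{all}),\qquad A,\Psi(1,0)\in E(\Theta,S),$$

$$\Psi(0,1),B\in E(\Gamma,T),\qquad B,\Gamma\in E(\Gamma,\mathrm{all}).$$

By Lemma A.1, the output is constant on the straight segments $\Theta\to A\to\Psi(1,0)$, and on $\Psi(0,1)\to B\to\Gamma$. Only the last layer of $\Psi(a,b)$ depends on $(a,b)$, so

$$g_{\Psi(a,b)}[X]=a\,g_\Theta[X]+b\,g_\Gamma[X]. \tag{3}$$

Hence $\varphi=\mathcal L\circ\Psi$ is a finite convex function on $\mathbb R^2$, and in particular is continuous. It remains to go from $(1,0)$ to $(0,1)$ without increasing $\varphi$.

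**Step 2: Descent in the plane.** Let $c=\mathcal L(\Gamma)=\varphi(0,1)$, and let $\Lambda$ be the broken line $(1,0)\to(0,0)\to(0,1)$. By (3), each value of $\varphi$ on $\Lambda$ is the loss of $\Theta$ or $\Gamma$ with its last layer scaled down. Admissibility gives $\varphi\ge c$ on $\Lambda$.

Let $P$ be the nearest-point projection onto the nonempty closed convex set $C=\{\varphi\le c\}$. This map is continuous. For $u\in\Lambda$ we have $\varphi(Pu)=c$: either $u\in C$ and $Pu=u$, or $Pu$ lies on the boundary of $C$.

Move straight from $(1,0)$ to $P(1,0)$. This segment meets $C$ only at its end. The convex function $\varphi$ is therefore smallest at that end, and so is nonincreasing along the segment. Then follow the image of $\Lambda$ under $P$, which stays at level $c$ and ends at $P(0,1)=(0,1)$. □

**Remark A.2.** The rank bound served only to produce $A$ and $B$. The same proof works if, for every $\Theta\in\overline{\mathcal M}$ and every hidden layer $j$, the rows of $\Theta^jH^j_\Theta$ lie in the span of at most $r$ rows of $H^j_\Theta$. This is the property that Lemma A.11 of Liu et al. is meant to supply, and their block parameters have it.

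#### A.1.2 PROOF OF COROLLARY 4.3

For $\Theta\in\mathcal W_r$, the rows of $\Theta^{j-1}H^{j-1}_\Theta$ lie in the span of some $z_1,\dots,z_r\in\mathbb R^n$. A linear activation preserves this span. A polynomial of degree at most $k$ maps it into the span of the $\binom{r+k}{k}$ entrywise monomials in $z_1,\dots,z_r$ of degree at most $k$. For any activation, $H^j_\Theta$ has only $n$ columns. Apply Theorem 4.2 with the rank bounds $r$, $\binom{r+k}{k}$ and $n$. □

### A.2 PROOF OF PROPOSITION 4.4

Write $z_+=\max\{z,0\}$ and $g(x)=\sum_{k=1}^wa_k(b_k\cdot x)_+$. Put

$$q(t)=\sum_{k=1}^w(t-2k+1)_+,\qquad K=4w^2.$$

The samples are the inputs $(t,1)$ with targets $q(t)$ for $t=0,\dots,2w$, together with the input $x_*=(-1,0)$ with target $-K$. The loss is the sum of squared errors.

**Step 1: A suboptimal local minimum.** Let $\Theta$ have $a_k=1$ and $b_k=(1,1-2k)$. It fits every sample except $x_*$, where it outputs zero, so $\mathcal L(\Theta)=K^2$. On the open set $O=\{a_1,\dots,a_w>0\}$ we have $g(x_*)\ge0$, and hence $\mathcal L\ge K^2$. Thus $\Theta$ is a local minimum.

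Replacing its first neuron by $a_1=-K$ and $b_1=(-1,0)$ gives loss $\sum_{t=0}^{2w}(t-1)_+^2<(2w)^3<K^2$. So $\Theta$ is not a global minimum.

**Step 2: No path escapes.** Suppose a path from $\Theta$ with loss at most $K^2$ leaves $O$. At its first exit, all $a_k$ are nonnegative and at least one is zero. The sample $x_*$ already costs at least $K^2$, so all other samples are fitted exactly. Moreover, $t\mapsto g(t,1)$ is continuous and piecewise affine with at most $w-1$ breakpoints.

However, $q(2k-2)-2q(2k-1)+q(2k)=1$ for $k=1,\dots,w$. An exact fit therefore needs a breakpoint in each of the $w$ disjoint intervals $(2k-2,2k)$, a contradiction. Every nonincreasing path from $\Theta$ stays in $O$, where the loss is at least $K^2$.

**Step 3: A global minimum exists.** By positive homogeneity, every attainable output vector is attained with all $a_k\in\{-1,1\}$. Fix these signs, and for each $k,i$ fix one of the inequalities $b_k\cdot x_i\ge0$ or $b_k\cdot x_i\le0$. Then $(b_1,\dots,b_w)$ ranges over a polyhedral cone on which the output is linear. The attainable outputs thus form a finite union of polyhedral cones. This set is closed, so it contains a point nearest to the target vector. □

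### A.3 PROOFS OF SECTION 4.3

*Proof of Proposition 4.5.* By the chain rule, the gradient in layer $j$ has the form $\Delta^j(H^j_\Theta)^\top$, so it has at most $n$ nonzero singular values. The largest $r$ carry at least the fraction $\min\{1,r/n\}$ of its squared Frobenius norm. Summing over the layers gives $\|\widehat\nabla\mathcal L\|^2\ge\min\{1,r/n\}\|\nabla\mathcal L\|^2$. □

To see that a factor of this order is needed, fix $d=m=n>4r$. Take one hidden layer with the identity activation, $X=I_n$ and $Y=wI_n$. Let $U=\Theta^1$ and $V=\Theta^0$ have independent standard Gaussian entries, and put $D=UV-Y$. As $w\to\infty$, the law of large numbers gives, in probability,

$$UU^\top/w\to I_n,\qquad V^\top V/w\to I_n,\qquad D/w\to-I_n.$$

The tangent kernel is the map $Z\mapsto UU^\top Z+ZV^\top V$, so its least eigenvalue is $\lambda_0=(2+o(1))w$. The loss is $(1+o(1))nw^2/2$. The gradients $DV^\top$ and $U^\top D$ each have squared operator norm $(1+o(1))w^3$. Therefore

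$$\|\widehat\nabla\mathcal L\|^2\le(2r+o(1))w^3=\left(\frac{2r}{n}+o(1)\right)\lambda_0\mathcal L.$$

With probability tending to one, the projected gradient violates the PL$^*$ inequality with $\mu=\lambda_0/2$ at initialization. For any fixed radius, the width and sample-size hypotheses of Theorem 4.3 of Liu et al. nevertheless hold once $w$ is large.
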